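# Weight Decay Finds the Sphere: Generalized Neural Collapse without Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of classes $K$ far exceeds the feature dimension $d$, existing descriptions of optimal last-layer geometry assume that features and classifiers lie on a sphere. Standard training uses weight decay instead, and experiments disagree on whether a sphere then appears. We prove that it does, for global optima of the bias-free unconstrained features model. In every dimension $d\ge2$, max-margin classifiers have nearly equal lengths, align with the features, and lie near a spherical code that is optimal up to a factor $1-O(1/d)$. For any prescribed accuracy, this holds for all $K$ outside a number of dyadic intervals that is bounded independently of $d$. The classifiers converge to the uniform distribution on the sphere if and only if $(\log K)/d\to\infty$. In fixed dimension, the conclusions extend to linear heads of any depth and to any weight decay for which the training loss vanishes. The main tool is a sharp affine inequality for softmax layers, which combines a local packing bound with the Blaschke–Santaló inequality.

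## 1 Introduction

Papyan et al. (2020) found that a classifier trained well past zero error develops a rigid last-layer geometry, called *neural collapse*:

- **Variability collapse.** The features of each class merge into one vector.
- **Optimal separation.** These vectors have equal lengths and form a regular simplex.
- **Self-duality.** Each classifier vector points along the feature of its class.

In the unconstrained features model (Mixon et al., 2020; Fang et al., 2021), this geometry is globally optimal for cross-entropy with weight decay when the dimension is large enough to contain the simplex (Zhu et al., 2021). Equal length is a conclusion of that theory.

Language models, retrieval systems and face recognition have $K\gg d$, so the simplex does not fit. Liu et al. (2023) hypothesized that the classes then spread uniformly over a sphere. Jiang et al. (2023) observed unequal lengths and uneven spacing under weight decay, and developed generalized neural collapse (GNC) under an explicit spherical constraint. This leaves a basic question: does the standard objective produce the sphere by itself?

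The difficulty is that correct classification only forces the classifiers into convex position. Every convex surface, every distribution of classes on it, and every choice of feature lengths is a competitor.

**Contributions.** We answer the question for a large number of classes.

- **GNC without normalization.** Max-margin solutions have nearly equal lengths, are nearly self-dual, and lie near almost optimal spherical codes. The statement is uniform in $d$ (Theorem 3.2).
- **A sharp condition for hyperspherical uniformity.** The classifiers become uniform on the sphere exactly when $(\log K)/d\to\infty$, which is the only regime in which any $K$ points can (Theorem 3.3).
- **Independence of depth.** For fixed $d$, the limiting geometry and the leading term of the optimal cost do not depend on the depth of a linear head. The geometry also persists under positive weight decay whenever the loss vanishes (Theorem 3.4).
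- **Limits of the phenomenon.** Exactly equal lengths can fail at finite $K$, and a free bias replaces the sphere by a solid ball (Section 4).

**Related work.** With all vectors confined to the sphere, Lu and Steinerberger (2020) obtained uniformity as $K\to\infty$. In the same constrained setting, Jiang et al. (2023) introduced Softmax Codes and determined them for $d=2$ and $K\le d+1$, and Alcala et al. (2026) determined them for $d+2\le K\le2d$. For weight decay, Gao et al. (2023) state that gradient descent approaches an equal-length optimal code under assumptions on the hyperparameters. Proposition 4.1 shows that such an exact description is false for global optima. Garrod et al. (2026) derive the regular polygon for wide linear heads as the depth tends to infinity, assuming collapsed features, equal lengths and positive semidefinite logits. We treat narrow heads of finite depth and assume none of these properties. To our knowledge, the geometry of global optima under weight decay with $K\gg d$ had not been determined.

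## 2 Generalized Neural Collapse under Weight Decay

### 2.1 Basic Concepts

There are $K\ge2$ classes with $n$ samples each, and $d\ge2$. For a matrix $X$ with $N$ columns, put $\|X\|=\|X\|_F/\sqrt N$. We write $\operatorname{Ave}$ for the average over classes, $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$, and $\mathcal W_2$ for the quadratic Wasserstein distance.

The classifier is $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$. The features $h_{k,i}$ are the columns of $H=A_\ell\cdots A_1G$, where $A_1,\dots,A_\ell\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{d\times nK}$ are free. The usual unconstrained features model is $\ell=0$. The training problem is

$$
\min\ \mathrm{CE}+\frac{\lambda}{\ell+2}\Big(\|W\|^2+\sum_{i=1}^{\ell}\|A_i\|^2+\|G\|^2\Big),\qquad
\mathrm{CE}=\frac1{nK}\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{-\langle w_k-w_j,h_{k,i}\rangle}\Big).\tag{1}
$$

Define the *cost* $\mathcal R=\|W\|\|A_1\|\cdots\|A_\ell\|\|G\|$ and put $\alpha=2/(\ell+2)$. Rescaling the factors shows that minimizers of (1) also minimize $\mathrm{CE}+\lambda\mathcal R^\alpha$. Other positive layerwise coefficients lead to the same problem with a different $\lambda$.

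### 2.2 Generalized Neural Collapse

The Tammes problem asks for the largest possible minimum angle $\theta(d,K)$ among $K$ unit vectors. Put

$$
T(d,K)=\frac1{1-\cos\theta(d,K)},\qquad q_2=q_3=1,\qquad q_d=\sqrt{\frac{d-1}{d+3}}\quad(d\ge4).
$$

Note that $1-q_d\le2/(d+1)$. When the features of class $k$ all equal $h_k$, write

$$
\hat w_k=w_k/\|W\|,\qquad \hat h_k=h_k/\|H\|,\qquad u_k=h_k/|h_k|,
$$

with $u_k$ an arbitrary unit vector if $h_k=0$. The hats denote one global rescaling, so differences in length between classes remain visible.

**Definition 2.1.** The pair $(W,H)$ is *$\eta$-collapsed* if the following hold.

- **Variability collapse (GNC₁).** For each $k$, $h_{k,1}=\dots=h_{k,n}=h_k$.
- **Near-optimal spherical code (GNC₂).** For at least $(1-\eta)K$ classes there are unit vectors $x_k$ with $|x_k-\hat w_k|\le\eta$ and
$$1-\langle x_k,x_j\rangle\ge(q_d-\eta)\big(1-\cos\theta(d,K)\big)\qquad(k\ne j).$$
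- **Equal lengths and self-duality (GNC₃).**
$$\operatorname{Ave}|\hat w_k-u_k|^2\le\eta,\qquad \operatorname{Ave}|\hat w_k-\hat h_k|^2\le2(1-q_d)+\eta.$$

Since $|u_k|=1$, the first inequality in GNC₃ controls both the lengths and the directions of the classifiers.

## 3 Theoretical Analysis of GNC

All proofs are in Appendix B.

### 3.1 Preparation: the Max-Margin Problem

Small weight decay leads to the problem

$$
M_\ell(d,K)=\min\ \mathcal R\quad\text{subject to}\quad\langle w_k-w_j,h_{k,i}\rangle\ge1\quad\text{for all }i\text{ and }j\ne k.\tag{2}
$$

**Lemma 3.1.** Every minimizer of (1) or (2) satisfies GNC₁ and $\sum_kw_k=0$. As $\lambda\to0$ with the other parameters fixed, every limit point of minimizers of (1), with each factor normalized, solves (2) up to scaling.

This reduction is standard (Wei et al., 2019). The stationary points of (2) also describe the implicit bias of unregularized gradient flow (Ji et al., 2022). Taking $A_i=I$ and letting $w_k=h_k$ be a scaled Tammes code gives $M_\ell\le T$.

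### 3.2 Main Results

**Theorem 3.2 (GNC in every dimension).** Let $\ell=0$ and $\eta>0$. Call $(d,K)$ *good* if every solution of (2) is $\eta$-collapsed and

$$
(q_d-\eta)\,T(d,K)\le M_0(d,K)\le T(d,K).
$$

There is a number $N$, depending only on $\eta$, such that for every $d\ge2$:

1. $(d,K)$ is good whenever $K>N$ and $(\log K)/d\notin[1/N,N]$;
2. the values of $K$ for which $(d,K)$ is not good lie in at most $N$ intervals $[2^j,2^{j+1})$.

Part 1 covers fixed $d$ as well as $K$ polynomial in $d$. The remaining window contains on the order of $d$ dyadic intervals, and part 2 covers all but boundedly many of them.

**Theorem 3.3 (Hyperspherical uniformity).** Let $\ell=0$ and $K\to\infty$, with $d=d(K)\ge2$ arbitrary. For any solutions of (2),

$$
\mathcal W_2\Big(\frac1K\sum_k\delta_{\hat w_k},\ \sigma\Big)\to0\tag{3}
$$

if and only if $(\log K)/d\to\infty$.

**Theorem 3.4 (Any depth, positive weight decay).** Fix $d\ge2$ and $\ell\ge0$, and let $K\to\infty$. There is $c_d\in(0,\infty)$, independent of $\ell$, such that

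$$
M_\ell(d,K)=(c_d+o(1))K^{2/(d-1)}\ge(q_d-o(1))\,T(d,K).
$$

Solutions of (2) are $o(1)$-collapsed and satisfy (3). The same holds for any sequence of minimizers of (1), with $\lambda=\lambda_K>0$, along which $\mathrm{CE}\to0$. This last condition is equivalent to $\lambda_KK^{2\alpha/(d-1)}\to0$.

The constant $c_d$ is given in (7) by a packing problem in $\mathbb R^{d-1}$. In particular, $c_2=1/(2\pi^2)$ and $c_3=\sqrt3/(4\pi)$.

### 3.3 Insights: Why the Sphere Is Selected

The margins are invariant under $(w,h)\mapsto(Qw,Q^{-\top}h)$. The following inequality has the same invariance, which is why depth plays no role in Theorem 3.4.

**Theorem 3.5 (Affine inequality for softmax layers).** Fix $d\ge2$, let $K\to\infty$, and put $\varepsilon^{-2}=c_dK^{2/(d-1)}$. Consider configurations $(w_k,h_k)_{k\le K}$ with $\sum_k w_k=0$ and with $\operatorname{Ave}(|w_k|^2+|h_k|^2)$ bounded. Suppose that

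$$
\langle w_k-w_j,h_k\rangle\ge\varepsilon^2
$$

for all distinct $k,j$ in a set $S_K$ of $(1-o(1))K$ classes. Let $(w,u,\rho)$ be a limit in distribution of $(w_k,u_k,|h_k|)$ for uniformly random $k$, and put $h=\rho u$. Then:

1. $\det(d\,\mathbb E\,ww^\top)\,\det(d\,\mathbb E\,hh^\top)\ge1$.
2. If $\mathbb E|w|^2\le1$ and $\mathbb E|h|^2\le1$, then $u$ has law $\sigma$, $\mathbb E\rho^2=1$, and almost surely $w=u$ and $\rho\le1/q_d$.

The proof has a local and a global part. Locally, the number of classes that a piece of convex surface can carry is governed by the square root of its Gauss curvature, as in polytopal approximation (Gruber, 1993). We establish this without smoothness, using the parametrization of Minty (1962). Globally, an entropy form of the Blaschke–Santaló inequality shows that ellipsoids are optimal. Related entropy inequalities appear in Fathi (2018), Kolesnikov (2020) and Fradelizi et al. (2024). Weight decay then selects the round ellipsoid.

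## 4 Limits of the Phenomenon

Some error term in Theorem 3.2 is unavoidable.

**Proposition 4.1.** For $\ell=0$, $d=3$ and $K=5$, no solution of (2) has both equal classifier lengths and equal feature lengths.

Nor does the sphere follow from rotational symmetry alone.

**Proposition 4.2.** Fix $d$, let $\ell=0$, and allow unpenalized biases $b_k$, so that the constraints in (2) become $\langle w_k-w_j,h_{k,i}\rangle+b_k-b_j\ge1$. As $K\to\infty$, the empirical distribution of the optimal $\hat w_k$ converges to the uniform distribution on a solid ball.

## 5 Conclusion

For many balanced classes, weight decay alone produces the spherical geometry that earlier theory imposed. Our results concern global optima and give no convergence rates. They leave open which optima gradient descent reaches, whether the exceptional intervals with $\log K\asymp d$ actually occur, and whether $q_d$ can be replaced by $1$ for each fixed $d\ge4$.

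# Appendix

## A Organization and Basic Facts

We first collect standard facts. Sections B.1–B.6 then treat fixed dimension, B.7–B.8 treat arbitrary dimension, and B.9 proves the propositions. Throughout, $m=d-1$ and $\omega$ is the surface area of $\mathbb S^m$.

**Caps.** Let $\operatorname{cap}(\phi)$ be the $\sigma$-measure of a cap of angular radius $\phi$. It is proportional to $\int_0^\phi\sin^{m-1}r\,dr$. Changes of variable give

$$
\operatorname{cap}(\phi)\le\tfrac12\sin^m\phi\quad(\phi\le\pi/2),\qquad
\operatorname{cap}(t\phi)\le t^m\operatorname{cap}(\phi)\quad(t\ge1,\ t\phi\le\pi).\tag{4}
$$

Greedy selection, volume comparison and the inequality $|\sum x_k|^2\ge0$ then give, respectively,

$$
\arcsin(K^{-1/m})\le\theta(d,K)\le2\pi K^{-1/m},\qquad T(d,K)\ge1-1/K.\tag{5}
$$

**Entropy.** If a random unit vector $v$ has density $g$ with respect to $\sigma$, put $\operatorname{Ent}(v)=\mathbb E\log g(v)$. This is nonnegative and vanishes only for the law $\sigma$. Gibbs' inequality states that, for $\Phi\ge0$,

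$$
\operatorname{Ent}(v)\ge\mathbb E\log\Phi(v)-\log\int\Phi\,d\sigma.\tag{6}
$$

For $d\ge3$, we have $\mathcal W_2(\operatorname{law}(v),\sigma)^2\le2\operatorname{Ent}(v)/(d-2)$ (Otto and Villani, 2000).

**Blaschke–Santaló inequality** (see Schneider, 2014). Write $D^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in D\}$ for the polar of $D$, and $|D|$ for its volume divided by that of the unit ball. Every convex body $D$ has an interior point $b$ with $|D|\,|(D-b)^\circ|\le1$. If $0\in D$ and $r_D$ is the radial function, then $|D|=\int r_D^d\,d\sigma$.

**Parallel surfaces** (see Schneider, 2014, Chapters 1–2). Let $\mathcal C\ne\mathbb R^d$ be nonempty, closed and convex, and let $\Sigma=\{z:\operatorname{dist}(z,\mathcal C)=1\}$. Let $w(z)$ be the nearest point of $\mathcal C$, and put $u(z)=z-w(z)$. Both maps are 1-Lipschitz, and $\Sigma$ is a $C^{1,1}$ hypersurface with tangent space $u(z)^\perp$. At almost every $z\in\Sigma$, their differentials are $Du=L$ and $Dw=I-L$, where $L$ is symmetric on $u(z)^\perp$ and $0\preceq L\preceq I$.

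**Polygons** (Fejes Tóth, 1953). In a partition of a square into convex polygons, the average number of sides is at most six. A convex $i$-gon containing a disk of radius $r$ has area at least $\beta_ir^2$, where $\beta_i=i\tan(\pi/i)$.

## B Theoretical Proofs

### B.1 Proof of Lemma 3.1

Subtracting a nonzero mean from the $w_k$ preserves all margins and decreases $\|W\|$. With $W$ and the $A_i$ fixed, the columns of $G$ in one class minimize the same strictly convex function over the same convex set, so they coincide. From now on we may take $n=1$.

Put $t=\log(1/\lambda)$. Multiplying the logits of a solution of (2) by $t$ shows that minimizers of (1) satisfy

$$\mathrm{CE}+\lambda\mathcal R^\alpha\le K\lambda+\lambda(tM_\ell)^\alpha.$$

Thus $\mathcal R\le(1+o(1))tM_\ell$ and $\mathrm{CE}=O(te^{-t})$. The second bound forces every margin to be at least $t-O(\log t)$. The ratio of minimum margin to cost therefore tends to its largest possible value, $1/M_\ell$. ∎

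### B.2 Rounding to a Sphere

We repeatedly use the inequality $|(x+y)/2|^2\ge\langle x,y\rangle$.

**Lemma B.1.** Suppose $\langle w_k-w_j,h_k\rangle\ge b>0$ for all distinct $k,j\in S$.

1. If $|h_k|\le R$ and $|w_k+Ru_k|/2\le r$ on $S$, then $T(d,|S|)\le r^2/b$.
2. Let $q>0$ and $0<\delta\le1$. If $|w_k-u_k|\le\delta$ and $|h_k|\le(1+\delta)/q$ on $S$, there are unit vectors $x_k$ with $|x_k-w_k|\le4\delta$ and $1-\langle x_k,x_j\rangle\ge qb/(1+\delta)^3$ for $k\ne j$.

*Proof.* Choose $t_k\ge0$ so that $y_k=(w_k+Ru_k)/2+t_ku_k$ has length $r$. Then

$$
|y_k-y_j|^2\ge R\langle w_k-w_j,u_k-u_j\rangle+2R(t_k+t_j)(1-\langle u_k,u_j\rangle)\ge2b.
$$

The vectors $x_k=y_k/r$ prove part 1.

For part 2, apply this construction to $(w_k,\,qh_k/(1+\delta))$ with $R=1$ and $r=1+\delta$. Here $y_k=(1+t_k)u_k+(w_k-u_k)/2$, so $t_k\le3\delta/2$. The distance bound follows. ∎

### B.3 Weighted Packings

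A *weighted packing* is a family of pairs $(x_k,\rho_k)\in\mathbb R^m\times(0,\infty)$ such that

$$|x_k-x_j|^2\ge1/\rho_k+1/\rho_j\qquad(k\ne j).$$

The weights will represent feature lengths. For a continuous, compactly supported function $\chi\ge0$ on $[0,\infty)$, define

$$
p(\chi)=\limsup_{t\to\infty}\ t^{-m}\sup\sum_k\chi(\rho_k),
$$

where the supremum is over weighted packings with centers in $[0,t]^m$. This is finite, because the contributing centers are uniformly separated.

Put $\chi_0(\rho)=(1-\rho^2)_+$ and $p=p(\chi_0)>0$. The function $(1-\rho^2)\rho^{m/2}$ is maximized at $\rho_*=\sqrt{m/(m+4)}$. Define $\gamma$ and $c_d$ by

$$
p=\gamma(1-\rho_*^2)\rho_*^{m/2},\qquad c_d=(\gamma\omega)^{-2/m}.\tag{7}
$$

The scale $\varepsilon$ of Theorem 3.5 then satisfies $K\varepsilon^m=\gamma\omega$.

**Lemma B.2 (Construction).** Fix $d$ and $\delta>0$. There is a constant $C_\delta$ such that, for all large $K$, some configuration with margins $b_{kj}=\langle w_k-w_j,h_k\rangle$ satisfies

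$$
b_{kj}\ge1\ \ (j\ne k),\qquad \|W\|\|H\|\le(1+\delta)\varepsilon^{-2},\qquad
\sum_{j\ne k}e^{-tb_{kj}}\le C_\delta e^{-t}\quad(t\ge1).
$$

*Proof.* It suffices to obtain the factor $1+O(\delta)$ for small $\delta$.

Take a nearly optimal weighted packing for $\chi_0$ in a large cube and delete the points with $\rho_k\ge1$. The remaining centers are $\sqrt2$-separated. Raise every weight below a small number $\kappa$ to $\kappa$. This preserves the packing condition and decreases $\sum\chi_0(\rho_k)$ by $O(\kappa^2)$ per unit volume. Now repeat the cube periodically with gaps $\sqrt{2/\kappa}$.

Choosing $\kappa$ first and the cube afterwards, we obtain a periodic weighted packing whose number density $\Delta$ and root mean square weight $\rho_0$ satisfy $\Delta(1-\rho_0^2)\ge(1-\delta)p$. By (7), $\Delta\ge(1-\delta)\gamma\rho_0^{m/2}$. After the rescaling $(x,\rho)\mapsto(\sqrt{\rho_0}\,x,\rho/\rho_0)$, the mean square weight is $1$ and the density is at least $(1-\delta)\gamma$.

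Small pieces of the sphere are almost Euclidean. Hence there are finitely many closed cubes in $\mathbb R^m$, of total volume at least $(1-\delta)\omega$, with continuous distance-nondecreasing maps into $\mathbb S^m$ whose images are disjoint. Scale the centers by a factor $\varepsilon'\ge(1-O(\delta))\varepsilon$, chosen so that these cubes contain between $K$ and $(1+o(1))K$ of them. Map them to the sphere and delete the surplus. For large $K$, this gives unit vectors $x_k$ with

$$|x_k-x_j|^2\ge s_k+s_j,\qquad s_k=\varepsilon'^2/\rho_k,\qquad \operatorname{Ave}\rho_k^2\to1.$$

Set $w_k=(1+s_k/2)x_k$ and $h_k=x_k/s_k$. Then $\|W\|\|H\|=(1+o(1))\varepsilon'^{-2}$, and

$$
b_{kj}=\frac{s_k-s_j+(1+s_j/2)|x_k-x_j|^2}{2s_k}\ge1+\frac{|x_k-x_j|^2-s_k-s_j}{2s_k}\ge1.
$$

All $s_k$ are comparable to $\varepsilon'^2$, and the $x_k$ are separated by a constant multiple of $\varepsilon'$. The Gaussian sums $\sum_{j\ne k}e^{-(b_{kj}-1)}$ are therefore uniformly bounded. Finally, $e^{-tb}\le e^{-t}e^{-(b-1)}$ for $b,t\ge1$. ∎

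**Lemma B.3 (Low dimensions).** For $m\in\{1,2\}$ there is a continuous, compactly supported $\chi_1\ge\chi_0$ with $p(\chi_1)=p$ and $\chi_1(\rho)>1-\rho^2$ for all $\rho\ne\rho_*$.

*Proof.* The densest lattice with constant weight $\rho_*$ shows that $p\ge p_0:=(1-\rho_*^2)/V$, where $V=\sqrt{2/\rho_*}$ for $m=1$ and $V=\beta_6/(2\rho_*)$ for $m=2$. With $t=\rho/\rho_*$, define

$$
\psi(\rho)=\min\Big\{\tfrac1{200},\ (1-\rho_*^2)t^{-m/2}+\rho_*^2t^2-1\Big\},\qquad \chi_1=(1-\rho^2+\psi)_+,
$$

with $\psi(0)=1/200$. By weighted AM–GM, $\psi\ge0$, with equality only at $t=1$. It remains to show that $p(\chi_1)\le p_0$.

Take a weighted packing in a cube and discard the points with $\chi_1(\rho_k)=0$. The balls of radius $(2\rho_k)^{-1/2}$ about the centers do not overlap. Truncate their radii at a constant $R$ for which a ball of radius $R$ has volume at least $2/p_0$. Enlarge the cube by $R$ on each side, so that it contains all the balls.

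For $m=1$, $p_0$ times the length of an interval is either $(1-\rho_*^2)t^{-1/2}$ or at least $2$. In both cases it is at least $\chi_1(\rho)$, and summing proves the claim.

For $m=2$ we follow Fejes Tóth's polygon method. The power diagram of the disks partitions the square into convex polygons, each containing its disk. We claim that a cell with $i$ sides satisfies

$$\chi_1(\rho)\le p_0\cdot\text{area}+(i-6)/40.\tag{8}$$

This is immediate for a truncated disk. Otherwise $p_0\cdot\text{area}\ge\frac23(\beta_i/\beta_6)t^{-1}$, which settles $i=6$. For $i\ne6$, AM–GM and $\rho^2=t^2/3$ give

$$
p_0\cdot\text{area}+\rho^2\ge(\beta_i/\beta_6)^{2/3}\ge1+\tfrac1{200}-\tfrac{i-6}{40}.
$$

For the last inequality, note that $(\beta_i/\beta_6)^{2/3}$ exceeds $1.31,\ 1.10,\ 1.032,\ 0.981,\ 0.97$ for $i=3,4,5,7,8$, and exceeds $(\pi/\beta_6)^{2/3}>0.936$ for $i\ge9$. Summing (8) and using $\sum(i-6)\le0$ completes the proof. ∎

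The identity $p=p_0$ gives $\gamma=1/\sqrt2$ for $m=1$ and $\gamma=1/\sqrt3$ for $m=2$, and hence the stated values of $c_2$ and $c_3$.

### B.4 Proof of Theorem 3.5

Bounded second moments imply $\mathbb Ew=0$ and $\mathbb E(|w|^2+\rho^2)<\infty$. The margin constraints pass to the limit: $\langle w-w',u\rangle\ge0$ for any two points $(w,u)$, $(w',u')$ in the support of the limiting law.

Let $\mathcal C$ be the closed convex hull of the support of $w$. Almost surely, $u$ is an outer normal to $\mathcal C$ at $w$. Thus $z=w+u$ lies on the parallel surface $\Sigma$, and $w=w(z)$, $u=u(z)$. Put

$$
\bar\rho(z)=\mathbb E[\rho^2\mid z]^{1/2},\qquad J(z)=\sqrt{\det L\,\det(I-L)}.
$$

**Step 1: a local packing bound.** Fix a unit vector $e$ and a positive definite operator $B$ on $e^\perp$. Let $P$ be the orthogonal projection onto $e^\perp$. On the open set $\{\langle u,e\rangle>0\}$, define

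$$
F(w,u)=\frac12\Big(BPw+B^{-1}\frac{Pu}{\langle u,e\rangle}\Big).
$$

Write $\rho_k=|h_k|$ and $F_k=F(w_k,u_k)$. For distinct $k,j\in S_K$ in this open set, the vector $u_k/\langle u_k,e\rangle-u_j/\langle u_j,e\rangle$ lies in $e^\perp$. Therefore

$$
|F_k-F_j|^2\ge\Big\langle w_k-w_j,\ \frac{u_k}{\langle u_k,e\rangle}-\frac{u_j}{\langle u_j,e\rangle}\Big\rangle\ge\varepsilon^2\Big(\frac1{\rho_k}+\frac1{\rho_j}\Big).
$$

So for every $a>0$, the pairs $(\sqrt a\,F_k/\varepsilon,\ \rho_k/a)$ form a weighted packing.

Regard $F$ also as a locally Lipschitz map on $\Sigma\cap\{\langle u,e\rangle>0\}$, and let $E$ be a compact subset of this domain. Cover $F(E)$ by finitely many open cubes whose total volume is arbitrarily close to $\operatorname{vol}F(E)$. Apply the definition of $p(\chi)$ in each cube and divide by $K=\gamma\omega\varepsilon^{-m}$. The preimage of the cubes is open, so the portmanteau theorem applies. Together with the area formula, it gives

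$$
\gamma\omega\,\mathbb E\big[\chi(\rho/a)\mathbf 1_{z\in E}\big]\le p(\chi)a^{m/2}\operatorname{vol}F(E)\le p(\chi)a^{m/2}\int_E|\det DF|.
$$

By inner regularity, the inequality between the outer terms holds for all Borel sets $E$ in the domain.

Taking $E$ to be a null set, $\chi=\chi_0$ and $a\to\infty$ shows that $z$ has a density $f$ with respect to surface measure on $\Sigma$. The integral inequality then becomes a pointwise one. For each $\chi$, it holds at almost every $z$ simultaneously for a countable dense set of parameters $(e,B,a)$. By continuity, it holds at those $z$ for all parameters with $\langle u(z),e\rangle>0$.

At such a point choose $e=u(z)$, so that $DF=\frac12(B(I-L)+B^{-1}L)$. The infimum of its determinant over operators $B$ that are diagonal in an eigenbasis of $L$ is $J(z)$. Hence, almost everywhere,

$$
\gamma\omega f(z)\,\mathbb E[\chi(\rho/a)\mid z]\le p(\chi)\,a^{m/2}J(z)\qquad\text{for all }a>0.\tag{9}
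$$

Take $\chi=\chi_0$. If $\bar\rho(z)=0$, letting $a\to0$ gives $f(z)=0$. Otherwise choose $a=\bar\rho(z)/\rho_*$. The conditional expectation is then at least $1-\rho_*^2$, and (7) yields

$$
\omega f\le\bar\rho^{\,m/2}J.\tag{10}
$$

In particular, almost surely $\bar\rho>0$ and $z\in\Sigma_+:=\{J>0\}$.

**Step 2: passing to directions.** The map $u$ is injective on $\Sigma_+$. Indeed, two points with the same normal span a segment in $\Sigma$ on which $u$ is constant, and this forces $\det L=0$. By the area formula, $u$ has a density $g$ with respect to $\sigma$, and

$$g(u)=\omega f/\det L.$$

We claim that $0$ is an interior point of $\mathcal C$. Otherwise some unit vector $e$ satisfies $\langle\cdot,e\rangle\le0$ on $\mathcal C$. Since $\mathbb Ew=0$, this gives $\mathcal C\subset e^\perp$. On $\Sigma_+$ the image of $Dw$ is $u^\perp$, so $u=\pm e$ almost surely. This contradicts the existence of $g$. Consequently $|w|\ge\langle w,u\rangle\ge r_0$ for some constant $r_0>0$.

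The normal cones of $\mathcal C$ now contain no line. So two points of $\Sigma$ with the same $w$ are joined by an arc on which $w$ is constant, and this forces $\det(I-L)=0$. Radial projection is injective on $\partial\mathcal C$, so $v=w/|w|$ is injective on $\Sigma_+$. Its Jacobian is $|w|^{-m}\langle u,v\rangle\det(I-L)$. Thus $v$ has a density $\varphi$ with respect to $\sigma$, and by (10),

$$
\varphi(v)\,g(u)\,\langle u,v\rangle=(\omega f/J)^2|w|^m\le(\bar\rho|w|)^m.\tag{11}
$$

The variables $\log|w|$ and $\log\langle w,u\rangle$ are integrable. So are the positive part of $\log\bar\rho$ and the negative parts of $\log\varphi(v)$ and $\log g(u)$. By (11), all these logarithms are therefore integrable. Set

$$
\mathcal E=\operatorname{Ent}(u)+\operatorname{Ent}(v),\qquad \tau=-\mathbb E\log\langle u,v\rangle\ge0,\qquad \Lambda=\mathbb E\log(\bar\rho|w|).
$$

Then (11) gives

$$\mathcal E-\tau\le m\Lambda.\tag{12}$$

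**Step 3: the global inequality.** The polar $D=\mathcal C^\circ$ is compact. It contains $0$ and the points $u/\langle w,u\rangle$, so it has nonempty interior. Inequality (6) with $\Phi=r_D^d$ gives

$$\operatorname{Ent}(u)\ge-d\,\mathbb E\log\langle w,u\rangle-\log|D|.$$

Choose $b$ as in the Blaschke–Santaló inequality and put $D^*=(D-b)^\circ$. Since $\max_{y\in D}\langle y,w\rangle=1$, we have $r_{D^*}(v)=|w|/(1-\langle b,w\rangle)$. Jensen's inequality and $\mathbb Ew=0$ give $\mathbb E\log(1-\langle b,w\rangle)\le0$. So (6) with $\Phi=r_{D^*}^d$ gives

$$\operatorname{Ent}(v)\ge d\,\mathbb E\log|w|-\log|D^*|.$$

Adding these bounds and using $|D||D^*|\le1$, we obtain $\mathcal E\ge d\tau$. Then (12) gives $m\Lambda\ge(1-1/d)\mathcal E=m\mathcal E/d$. Altogether,

$$
0\le d\tau\le\mathcal E\le d\Lambda.\tag{13}
$$

**Step 4: proof of part 1.** The matrix $\mathbb E\,ww^\top$ is nonsingular because $v$ has a density. Let $Q=(d\,\mathbb E\,ww^\top)^{-1/2}$, so that $\mathbb E|Qw|^2=1$. Apply (6) with $\Phi(v)=|Qv|^{-d}$, whose integral is $1/\det Q$. With Jensen's inequality, this gives

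$$
\operatorname{Ent}(v)-d\,\mathbb E\log|w|\ge\log\det Q-d\,\mathbb E\log|Qw|\ge-\tfrac12\log\det(d\,\mathbb E\,ww^\top).
$$

The same argument applies to $\bar\rho u$. Its second moment matrix is $\mathbb E\,hh^\top$, because $u$ is a function of $z$. The two left sides add up to $\mathcal E-d\Lambda\le0$, which proves part 1.

**Step 5: proof of part 2.** Under the moment assumptions, Jensen's inequality gives $\Lambda\le0$, with equality only if $|w|=\bar\rho=1$ almost surely. By (13), $\Lambda=\mathcal E=\tau=0$. Hence $w=v=u$ has law $\sigma$, and $\mathbb E\rho^2=1$.

The identity in (11) now gives $\omega f=J$ almost surely. Let $\chi\ge\chi_0$ satisfy $p(\chi)=p$. Then (9) with $a=1/\rho_*$ gives

$$
\mathbb E[\chi(\rho_*\rho)\mid z]\le1-\rho_*^2=\mathbb E[1-(\rho_*\rho)^2\mid z].
$$

So $\chi(\rho_*\rho)=1-(\rho_*\rho)^2$ almost surely. With $\chi=\chi_0$, this means $\rho\le1/\rho_*$, which is the claim for $d\ge4$. For $d\in\{2,3\}$, the function $\chi_1$ of Lemma B.3 gives $\rho=1$. ∎

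### B.5 Regularity of the Tammes Value

A *$\theta$-code* is a set of unit vectors with pairwise angles at least $\theta$. Let $\mathsf N(\theta)$ be its largest possible size. If a $\theta$-code $Y$ lies in a cap of radius $\phi$, then

$$|Y|\le\mathsf N(\theta)\operatorname{cap}(\phi+\theta).\tag{14}$$

Indeed, a largest $\theta$-code has at least $|Y|$ points in every cap of radius $\phi+\theta$. Otherwise, replacing those points by a rotated copy of $Y$ would enlarge it. Averaging over caps gives (14).

**Lemma B.4.** Let $K\to\infty$ and $K'\le K$, with $K'/K$ bounded away from zero. Then $T(d,K')/T(d,K)\to1$ in each of the following cases:

1. $(\log K)/d\to0$;
2. $(\log K)/d\to\infty$ and $d\to\infty$;
3. $d$ is fixed and $K'/K\to1$.

*Proof.* In case 1, both values tend to $1$ by (5).

In the other cases, $\theta'=\theta(d,K')\to0$. Some closed hemisphere contains at least half of an optimal $K'$-point code. Fix a small $\eta>0$ and multiply the polar angles in that hemisphere by $1-\eta$. The inverse map is $(1-\eta)^{-1}$-Lipschitz in geodesic distance. We thus obtain a $(1-\eta)\theta'$-code in a cap of radius $(1-\eta)\pi/2$. By (14) and (4), eventually

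$$
\mathsf N((1-\eta)\theta')\ge\frac{K'}{2\operatorname{cap}(\pi/2-\eta)}\ge\frac{K'}{\cos^m\eta}\ge K.
$$

Hence $(1-\eta)\theta'\le\theta(d,K)\le\theta'$. Let $\eta\to0$. ∎

### B.6 Proof of Theorem 3.4

Call a sequence of parameters *nearly feasible* if $\sum w_k=0$ and the constraints of (2) hold among $(1-o(1))K$ classes.

**Lower bound.** Consider a nearly feasible sequence with $\varepsilon^2\mathcal R\to r<\infty$. Multiply the logits by $\varepsilon^2$ and rescale the factors so that $\|W\|=\|A_i\|=1$ and $\|G\|\to r$. Along a subsequence, each $A_i$ converges to some $A_i^\infty$, the matrix $GG^\top/K$ converges to some $\Gamma$ of trace $r^2$, and the limit in Theorem 3.5 exists.

Put $A=A_\ell^\infty\cdots A_1^\infty$. By Fatou's lemma, $\mathbb E|w|^2\le1$ and $\mathbb E\,hh^\top\preceq A\Gamma A^\top$. Theorem 3.5(1) and AM–GM give

$$
1\le\det(d\,\mathbb E\,ww^\top)\cdot\prod_i(\det A_i^\infty)^2\cdot\det(d\Gamma)\le r^{2d}.\tag{15}
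$$

Thus every nearly feasible sequence has $\liminf\varepsilon^2\mathcal R\ge1$. Lemma B.2, with $A_i=I$, now gives $\varepsilon^2M_\ell\to1$.

**Geometry.** Suppose $r=1$. Equality in (15) makes each $A_i^\infty$ orthogonal. So $\|H\|\to1$, and Theorem 3.5(2) applies. The second moments of $w_k$ and $h_k$ converge to those of the limit, so averages of continuous functions of quadratic growth converge as well. This proves (3), together with

$$
\operatorname{Ave}|\hat w_k-u_k|^2\to0,\qquad
\operatorname{Ave}|\hat w_k-\hat h_k|^2\to2-2\mathbb E\rho\le2-2q_d.
$$

The last inequality uses $\mathbb E\rho\ge q_d\mathbb E\rho^2$.

For each $\delta>0$, all but $o(K)$ classes satisfy the hypotheses of Lemma B.1(2) with $q=q_d$ and $b=\varepsilon^2=(1+o(1))/M_\ell$. Since $M_\ell\le T$, letting $\delta\to0$ slowly proves GNC₂. It also gives

$$T(d,(1-o(1))K)\le(1+o(1))M_\ell/q_d.$$

By Lemma B.4(3), $M_\ell\ge(q_d-o(1))T(d,K)$.

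Every subsequence has a further subsequence to which this argument applies. The conclusions therefore hold for every nearly feasible sequence with $\varepsilon^2\mathcal R\to1$, and in particular for solutions of (2).

**Positive weight decay.** Put $\mu=\lambda\varepsilon^{-2\alpha}$. Comparing with a multiple of the configuration in Lemma B.2 shows that minimizers of (1) satisfy

$$
\mathrm{CE}+\mu(\varepsilon^2\mathcal R)^\alpha\le C_\delta e^{-t}+\mu\big((1+\delta)t\big)^\alpha\qquad(t\ge1).\tag{16}
$$

Suppose $\mathrm{CE}\to0$. By Markov's inequality, there are numbers $t_K\to\infty$ such that all but $o(K)$ classes have all their margins at least $t_K$. The lower bound above gives $\varepsilon^2\mathcal R\ge(1-o(1))t_K\to\infty$. Then (16) with $t=1$ forces $\mu\to0$.

Conversely, suppose $\mu\to0$ and take $t=\log(1/\mu)$ in (16). Since $\delta$ is arbitrary, we obtain

$$\varepsilon^2\mathcal R\le(1+o(1))t,\qquad \mathrm{CE}=O(te^{-t})\to0.$$

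A class with some margin below $t-\sqrt t$ has loss at least $\frac12e^{-t+\sqrt t}$. The fraction of such classes is therefore $O(te^{-\sqrt t})=o(1)$. Dividing the logits by $t-\sqrt t$ gives a nearly feasible sequence with $\varepsilon^2\mathcal R\to1$. Its geometry was determined above. ∎

### B.7 Proof of Theorem 3.2

**Lemma B.5.** Let $\ell=0$ and $K\to\infty$, with $d$ allowed to vary. Suppose that $T(d,\lceil\kappa K\rceil)/T(d,K)\to1$ for every fixed $\kappa\in(0,1)$. Then $M_0/T\to1$, and solutions of (2) are $o(1)$-collapsed even with $q_d$ replaced by $1$.

*Proof.* Divide the logits by $T=T(d,K)$ and balance the two factors. The margins are then at least $1/T$, and $\|W\|^2=\|H\|^2=M_0/T\le1$. Put $y_k=(w_k+h_k)/2$, and pass to a subsequence along which the empirical law of $(|h_k|,|y_k|)$ converges.

Let $(a,r)$ be a point in the support of the limit, and let $\delta>0$. The classes for which both coordinates are within $\delta$ of $(a,r)$ form a set $S$ with $\liminf|S|/K>0$. Lemma B.1(1), with $R=a+\delta$, gives $T(d,|S|)\le(r+2\delta)^2T$. The hypothesis implies $r\ge1$.

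Thus the limit of $|y_k|$ is almost surely at least $1$. On the other hand,

$$
\operatorname{Ave}|y_k|^2+\tfrac14\operatorname{Ave}|w_k-h_k|^2=M_0/T\le1.
$$

It follows that $M_0/T\to1$, $\operatorname{Ave}|w_k-h_k|^2\to0$ and $\operatorname{Ave}(|y_k|-1)^2\to0$. These limits give GNC₃, and Lemma B.1(2) with $q=1$ gives GNC₂. ∎

Now fix $\eta$ and call a pair *bad* if it is not good. By Theorem 3.4, any sequence of bad pairs with $K\to\infty$ has $d\to\infty$. By Lemmas B.4 and B.5, $(\log K)/d$ cannot tend to $0$ or $\infty$ along such a sequence. This proves part 1, with some constant $N_1$.

Next, there is an integer $s$ such that every bad pair with $K>2^s$ satisfies

$$T(d,K)>(1+1/s)\,T(d,\lceil2^{-s}K\rceil).$$

Otherwise, choosing a violating bad pair for each $s$ would give a sequence that contradicts Lemma B.5.

The value $T(d,K)$ is nondecreasing in $K$. So if $j>s$ and $[2^j,2^{j+1})$ contains a bad $K$, then

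$$\log T(d,2^{j+1})-\log T(d,2^{j-s})>\log(1+1/s).\tag{17}$$

By (5), for $2\le K\le2e^{N_1d}$ the value $T(d,K)$ lies between $1/2$ and a constant $C$ depending only on $N_1$. By telescoping, the sum of the nonnegative left sides of (17), over all $j>s$ with $2^j\le e^{N_1d}$, is at most $(s+1)\log(2C)$. The number of these $j$ that satisfy (17) is therefore bounded independently of $d$. Together with part 1, this proves part 2. ∎

### B.8 Proof of Theorem 3.3

**Necessity.** Suppose $\log K\le Cd$ along a subsequence, and put $r=e^{-2C}/\pi$. A ball of radius $r$ meets the sphere inside a cap of angular radius $\pi r$. By (4), the points of the sphere within distance $r$ of some $\hat w_k$ have measure at most $\frac12K(\pi r)^m\le\frac12$. Hence $\mathcal W_2^2\ge r^2/2$ along this subsequence.

**Sufficiency.** By passing to subsequences and using Theorem 3.4, we may assume $d\to\infty$. Put $\theta=\theta(d,K)$, which tends to zero. Lemmas B.4 and B.5 give a $(1-o(1))\theta$-code $X$ of $(1-o(1))K$ points. By GNC₂ and GNC₃, its empirical law is within $o(1)$ of that of the $\hat w_k$ in $\mathcal W_2$.

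Fix $\eta\in(0,1/2)$. In any cap of radius $\eta$, multiply the polar angles by $1+\eta$. This expands all geodesic distances by at least the factor

$$\min\Big\{1+\eta,\ \inf_{0<r\le\eta}\frac{\sin((1+\eta)r)}{\sin r}\Big\}>1.$$

Eventually, the points of $X$ in the cap are thus mapped to a $\theta''$-code for some $\theta''\in(\theta,2\theta]$. We have $\mathsf N(\theta'')<K$ by the definition of $\theta$. By (14) and (4), the number of these points is eventually at most

$$K\operatorname{cap}\big((1+\eta)\eta+2\theta\big)\le K(1+2\eta)^m\operatorname{cap}(\eta).$$

Spread the mass of each point of $X$ uniformly over the cap of radius $\eta$ around it. This moves mass by at most $\eta$ and produces a density at most $2(1+2\eta)^m$. The Otto–Villani inequality gives

$$\limsup\mathcal W_2\le\eta+\sqrt{2\log(1+2\eta)}.$$

Let $\eta\to0$. ∎

### B.9 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Take the four pairs $(w,h)=(x-e_3/5,\ x)$ with $x\in\{\pm e_1,\pm e_2\}$, together with the pair $(4e_3/5,\ e_3)$. All margins are at least $1$, and $\|W\|^2\|H\|^2=24/25$. Thus $M_0(3,5)<1$.

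If a solution had equal classifier lengths and equal feature lengths, we could rescale it so that all lengths equal $\sqrt{M_0}$. Lemma B.1(1) would then give $T(3,5)\le M_0<1$. This is impossible, because five vectors in $\mathbb R^3$ cannot have all pairwise angles obtuse (Rankin, 1955). ∎

*Proof of Proposition 4.2.* Features collapse as in Lemma 3.1. Balance the factors so that $\|W\|=\|H\|$, and put $y_k=(w_k+h_k)/2$. Adding the constraints for $(k,j)$ and $(j,k)$ cancels the biases and gives $|y_k-y_j|^2\ge2$. The cost equals

$$\operatorname{Ave}|y_k|^2+\tfrac14\operatorname{Ave}|w_k-h_k|^2.$$

Conversely, every $\sqrt2$-separated family $(y_k)$ is feasible with $w_k=h_k=y_k$ and $b_k=-|y_k|^2/2$. So the optimal $w_k$ form a $\sqrt2$-separated set of least second moment.

Let $\Delta$ be the largest number density of $\sqrt2$-separated sets in $\mathbb R^d$. Counting points in cubes shows that every weak limit of the empirical law of $K^{-1/d}w_k$ has density at most $\Delta$. Among such probability densities, the second moment is uniquely minimized by $\Delta$ times the indicator of a centered ball. Cutting balls out of nearly densest periodic packings attains this second moment asymptotically. The optimal empirical laws therefore converge to this density, together with their second moments. ∎
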